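\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\textbf{\Large The Optimal Rate on a Dense Set for the Method of\\
Random Projections onto Three or More Subspaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finitely many closed linear subspaces of a real Hilbert space, the cyclic
and the simultaneous projection methods are each known to converge
super-polynomially fast on a dense subspace of starting points. We determine
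how much of this survives when the projections are chosen independently at
random, with fixed positive probabilities. For $r\geq3$, an almost sure error
bound $O(a_k)$ can be guaranteed on a dense set, for all families of $r$
subspaces, if and only if $\liminf\sqrt k\,a_k>0$. The same condition describes
the bounds which can be guaranteed for the cyclic and the simultaneous methods
on a common dense set. For every positive sequence which violates the
condition, we construct $r$ subspaces with trivial intersection such that, from
each starting point, the random method almost surely either reaches zero in its
first step or fails to satisfy the bound. For the same subspaces, no nonzero
starting point satisfies the bound for both deterministic methods.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space and let $M_1,\ldots,M_r\subseteq\HH$ be
closed linear subspaces. We write $P_i$ for the orthogonal projection onto
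$M_i$, and we put
\[
Q_i:=I-P_i,\qquad M:=\bigcap_{i=1}^rM_i,\qquad Y:=\sum_{i=1}^rM_i^\perp .
\]
Since $\overline Y=M^\perp$, the subspace $M+Y$ is dense in $\HH$. Let $\Delta$
be the set of all $w\in(0,1)^r$ with $\sum_iw_i=1$. For $w\in\Delta$ and a
permutation $\sigma$ of $\{1,\ldots,r\}$, set
\[
T_w:=\sum_{i=1}^rw_iP_i,\qquad T_\sigma:=P_{\sigma(r)}\cdots P_{\sigma(1)}.
\]
We consider three ways of approximating $P_Mx$ from $x_0:=x$. The
\emph{simultaneous} method is $x_k:=T_w^kx$ and the \emph{cyclic} method is
$x_k:=T_\sigma^kx$. The \emph{random} method is $x_k:=P_{i_k}x_{k-1}$, where
$i_1,i_2,\ldots$ are independent and $\PP(i_k=i)=w_i$. Its mean is the
simultaneous method, that is, $\EE x_k=T_w^kx$.

The two deterministic methods converge linearly when $Y$ is closed and
arbitrarily slowly when it is not \cite{BDH,DH,RZ17,RZ21}. Even in the second
case there are many good starting points.

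\begin{theorem}[Badea and Seifert \cite{BS}; Reich and Zalas \cite{RZ17,RZ21}]
\label{th:super}
Let $T=T_\sigma$ or $T=T_w$. There is a dense linear subspace $X\subseteq\HH$
such that $\|T^kx-P_Mx\|=o(k^{-\alpha})$ for all $x\in X$ and all $\alpha>0$.
\end{theorem}

The cyclic case is \cite[Theorem 4.3]{BS}, the case of equal weights is
\cite[Theorem 14]{RZ17}, and general weights are treated in
\cite[Theorem 5.3]{RZ21}. The subspace $X$ produced by these proofs depends on
$T$. On the subspace $M+Y$, which does not depend on $T$, a slower rate is
known. It improves an earlier estimate of Borodin and Kopeck\'a \cite{BK}.

\begin{theorem}[Reich and Zalas {\cite[Theorem 4.3]{RZ23}}]\label{th:half}
For every $\sigma$ and every $x\in M+Y$, we have
$\|T_\sigma^kx-P_Mx\|=O(k^{-1/2})$.
\end{theorem}

Theorem \ref{th:super} suggests two questions. Does the rate of the mean pass
to the random method itself, at least on a dense set? Can the same $X$ be used
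for the cyclic and the simultaneous methods? For $r=2$ both answers are
positive; see Example \ref{ex:two}.

We show that for $r\geq3$ both answers are negative, and we find exactly which
rates remain. Given positive numbers $a_k$ with $\liminf\sqrt k\,a_k=0$, we
construct $r$ subspaces with $M=\{0\}$ which have the following properties.
\begin{itemize}
\item For every $w$ and every $x$, the random method almost surely satisfies
either $x_1=0$ or $\limsup\|x_k\|/a_k=\infty$ (Theorem \ref{th:random}).
\item No $x\neq0$ has error $O(a_k)$ for both a simultaneous and a cyclic
method. With explicit exceptions, similar statements hold for two choices of
weights and for two cyclic orders (Theorem \ref{th:pairs}).
\end{itemize}
On the other hand, all three methods have error $O(k^{-1/2})$ on $M+Y$. Thus
$\liminf\sqrt k\,a_k>0$ is the exact condition in both questions; see Corollary
\ref{th:optimal}.

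The lower bounds in \cite{BDH,BK,DH,RZ23} exhibit \emph{some} slow starting
points, in \cite{RZ23} even a dense set of them. Such points coexist with the
subspace $X$ of Theorem \ref{th:super}, whereas our questions require control
of \emph{all} starting points. The dependence of the linear rate on the
starting point, for two subspaces of $\mathbb R^d$, is compared for the two
deterministic methods in \cite{RZcomp}. The closest work on the random method
that we know of is due to Berthier, Bach and Gaillard \cite{BBG}. They study
stochastic gradient descent with rank-one updates and show that the mean square
rate is limited by the regularity of the sampled directions, as well as by that
of the initial error. Our Lemma \ref{th:upper} adapts their Lyapunov function.
Their lower bounds are in expectation, and for projections they concern
infinite families of hyperplanes. Ours hold almost surely and need only three
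subspaces.

Two ingredients of the construction are classical. We represent the subspaces
as graphs, as in Halmos \cite{Halmos}. We also place several copies of a dense
non-closed subspace in general position, an idea which goes back to von Neumann
\cite{vN}; see \cite[Section 2.3]{AZ}.

\section{Main results}

Throughout, $c$ and $C$ denote positive constants which depend only on $r$ and
$w$ and may change from line to line. We put $\FF_k:=\sigma(i_1,\ldots,i_k)$.
For all three methods the sequence $\|x_k\|$ is nonincreasing. We start with
the case of two subspaces, which follows from standard facts.

\begin{example}[Two subspaces]\label{ex:two}
Let $r=2$. The operator $(P_1-P_2)^2$ commutes with $P_1$ and $P_2$. Let
$\HH_0$ be its kernel and let $\HH_\delta$ be its spectral subspace for
$[\delta,1]$, where $0<\delta<1$. From $x\in\HH_0$, each method reaches $P_Mx$
in one step. For $z\in\HH_\delta$ we have
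$\|Q_1z-Q_2z\|^2\geq\delta\|z\|^2$, and so
\[
\|T_wz\|^2\leq\sum_iw_i\|P_iz\|^2\leq\Big(1-\frac\delta2\min_iw_i\Big)\|z\|^2,
\qquad \|T_\sigma z\|^2\leq(1-\delta)\|z\|^2 .
\]
Hence, on the dense subspace $\HH_0+\bigcup_\delta\HH_\delta$, all three
methods converge linearly for all $w$ and $\sigma$. For the random method this
holds in mean square and, by the Borel--Cantelli lemma, almost surely.
\end{example}

Next we prove the upper bound for an arbitrary family of subspaces. For the
random method started at $x\in Y$, put
\[
\Lambda:=\sum_{k=0}^\infty\|x_k\|^2,\qquad S(x):=\EE\Lambda .
\]
Note that $Y$ is invariant under every $P_i$.

\begin{lemma}[Upper bound]\label{th:upper}
The function $\sqrt S$ is a finite norm on $Y$, and
\begin{equation}\label{eq:Sq}
S(q)\leq\frac{\|q\|^2}{\min_jw_j}\qquad\text{for all }q\in M_i^\perp,\quad
i=1,\ldots,r.
\end{equation}
Consequently, for $x\in M+Y$, the random method has error $o(k^{-1/2})$ almost
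surely and in mean square, and $\|T_w^kx-P_Mx\|=o(k^{-1/2})$.
\end{lemma}

\begin{proof}
Let $A:=\sum_iw_iQ_i$ and
$\varphi_\varepsilon(x):=\langle(A+\varepsilon I)^{-1}x,x\rangle$, where
$\varepsilon>0$. For $q\in M_i^\perp$ and $z:=(A+\varepsilon I)^{-1}q$, we have
\[
w_i\varphi_\varepsilon(q)^2=w_i\langle q,Q_iz\rangle^2
\leq\|q\|^2\langle Az,z\rangle\leq\|q\|^2\varphi_\varepsilon(q).
\]
Thus $w_i\varphi_\varepsilon(q)\leq\|q\|^2$. Expanding
$\varphi_\varepsilon(x_k-Q_ix_k)$, we obtain
\[
\EE[\varphi_\varepsilon(x_{k+1})\mid\FF_k]\leq\varphi_\varepsilon(x_k)
-2\langle A(A+\varepsilon I)^{-1}x_k,x_k\rangle+\sum_i\|Q_ix_k\|^2 .
\]
Moreover, $\sum_iw_i\|Q_ix_k\|^2=\EE[\|x_k\|^2-\|x_{k+1}\|^2\mid\FF_k]$.
Summing over $k$ with $x_0=q$ gives
\[
\sum_{k=0}^\infty\EE\langle A(A+\varepsilon I)^{-1}x_k,x_k\rangle
\leq\frac{\|q\|^2}{\min_jw_j}.
\]
Since $x_k\in M^\perp=(\ker A)^\perp$, inequality \eqref{eq:Sq} follows by
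monotone convergence as $\varepsilon\downarrow0$. The trajectory depends
linearly on $x$. Hence $\sqrt S$ satisfies the triangle inequality and is
finite on $Y$.

Finally, for $x\in M+Y$, the sequence $x_k-P_Mx$ is the trajectory of
$x-P_Mx\in Y$. A nonincreasing summable sequence is $o(1/k)$, and
$T_w^kx=\EE x_k$. This gives the remaining assertions.
\end{proof}

We now describe the family for which the upper bound cannot be improved.

\begin{example}[The subspaces]\label{ex:main}
Let $r\geq3$ and let $a_k>0$ satisfy $\liminf\sqrt k\,a_k=0$. Choose positive
integers $n_1,n_2,\ldots$ such that $n_{m+1}\geq4n_m$ and
$\sqrt{n_m}\,a_{n_m}\leq4^{-m}$. Put
\[
d_m:=\frac1{4\sqrt{rn_m}},\qquad t_m:=\frac{2^{-m}}{\sqrt{n_m}}.
\]
Let $\ell^2$ be the space of real square summable sequences
$s=(s(1),s(2),\ldots)$ and define $(Ds)(m):=d_ms(m)$. The operator $D$ is
injective, $\|D\|\leq1/4$ and $\|Ds\|_1\leq\|s\|$, where $\|\cdot\|_1$ is the
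norm of $\ell^1$.

Fix a bijection
$\nu\colon\{1,\ldots,r-1\}\times\mathbb N\times\mathbb N\to\mathbb N$. For
$i<r$, define operators $E_i$ and $J_i$ on $\ell^2$ by
\[
(E_is)(n):=s\big((r-1)(n-1)+i\big),\qquad
(J_is)\big(\nu(j,n,h)\big):=
\begin{cases}s(n)/h,&j=i,\\0,&j\neq i.\end{cases}
\]
Set
\[
U_i:=E_i+\frac1{4r}J_i\quad(i<r),\qquad U_r:=0 .
\]
The map $(E_1,\ldots,E_{r-1})\colon\ell^2\to(\ell^2)^{r-1}$ is unitary and
$\|J_i\|\leq2$. Therefore $U:=(U_1,\ldots,U_{r-1})$ is invertible, with
$\|U\|\leq3/2$ and $\|U^{-1}\|\leq2$.

Let $\HH:=\ell^2\times\ell^2$, with elements $x=(s,y)$, and define
\[
B_ix:=y-U_iDs,\qquad M_i:=\ker B_i=\{(s,U_iDs)\mid s\in\ell^2\},\qquad
i=1,\ldots,r.
\]
Then
\begin{equation}\label{eq:perp}
M_i^\perp=\{(-DU_i^*h,h)\mid h\in\ell^2\}.
\end{equation}
\end{example}

From now until the end of the proof of Theorem \ref{th:random}, we work with
these subspaces. We write $x_k=(s_k,y_k)$ and $g(x):=\sum_i\|Q_ix\|$.

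\begin{lemma}\label{th:basic}
The subspaces of Example \ref{ex:main} have the following properties.
\begin{enumerate}[(i)]
\item We have $B_iQ_i=B_i$, $\|Q_ix\|\leq\|B_ix\|\leq2\|Q_ix\|$ and
$\|y\|+\|Ds\|\leq Cg(x)$. In particular, $M=\{0\}$.
\item Every $x\in Y$ has exactly one representation $x=\sum_iq_i(x)$ with
$q_i(x)\in M_i^\perp$.
\item If $x\in M_j$ for some $j$, then $\|s\|\geq\|x\|/2$ and
$\|P_ix\|\geq\|x\|/2$ for every $i$.
\item If $\rho_1,\ldots,\rho_r\in\ell^1$ satisfy $\sum_i\rho_i=0$ and
$\sum_iU_i\rho_i=0$, then $\rho_1=\cdots=\rho_r=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $B_iP_i=0$, $\|B_i\|\leq2$ and $x-(0,B_ix)\in M_i$. This gives the
first two assertions. For the third, use $y=B_rx$, $U_iDs=B_rx-B_ix$ and
$\|U^{-1}\|\leq2$.

(ii) Suppose that $\sum_i(-DU_i^*h_i,h_i)=0$. Then $\sum_{i<r}U_i^*h_i=0$.
Since $U^*$ is injective, $h_i=0$ for $i<r$. The second coordinate now gives
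$h_r=0$.

(iii) Here $\|y\|\leq\frac38\|s\|$ and
$\|Q_ix\|\leq\|(U_j-U_i)Ds\|\leq\frac34\|x\|$.

(iv) Each $E_i$ maps $\ell^1$ into itself, so $\sum_{i<r}J_i\rho_i\in\ell^1$.
The coordinate of this vector at $\nu(i,n,h)$ is $\rho_i(n)/h$. Since the
harmonic series diverges, $\rho_i(n)=0$ for all $i<r$ and all $n$. Hence
$\rho_r=0$ too.
\end{proof}

Below we use only Lemma \ref{th:basic}, formula \eqref{eq:perp} and the bound
$\|U_i\|\leq3/2$, all of which are symmetric in the indices $1,\ldots,r$. Thus,
when discussing one cyclic method, we may assume that $\sigma$ is the identity.
In that case we put $x_{k,0}:=x_k$ and $x_{k,i}:=P_ix_{k,i-1}$. Since
$\|x_{k,i}-x_k\|\leq\|x_{k,i-1}-x_k\|+\|Q_ix_k\|$, we have
\begin{equation}\label{eq:sweep}
\|x_{k,i}-x_k\|\leq g(x_k).
\end{equation}

For each method we can write $x_k-x_{k+1}=\sum_ip_{k,i}$ with
$p_{k,i}\in M_i^\perp$, where
\[
p_{k,i}:=w_iQ_ix_k,\qquad p_{k,i}:=Q_ix_{k,i-1},\qquad
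p_{k,i}:=\one_{\{i_{k+1}=i\}}Q_ix_k
\]
in the simultaneous, cyclic and random cases, respectively. In all three cases
$\|p_{k,i}\|\leq2g(x_k)$ and
\begin{align}
\Big(\sum_i\|p_{k,i}\|\Big)^2&\leq r\big(\|x_k\|^2-\|x_{k+1}\|^2\big),
\label{eq:F1}\\
g(x_k)^2&\leq C\,\EE\big[\|x_k\|^2-\|x_{k+1}\|^2\mid\FF_k\big].\label{eq:F2}
\end{align}
For the deterministic methods the expectation is to be ignored. Both
inequalities follow from $\|z\|^2=\|P_iz\|^2+\|Q_iz\|^2$ and the
Cauchy--Schwarz inequality. In the simultaneous case we also use
$\|T_wz\|^2\leq\sum_iw_i\|P_iz\|^2$. In the cyclic case we also use
$\|Q_jx_k\|\leq\|x_k-x_{k,j}\|\leq\sum_i\|p_{k,i}\|$.

\begin{definition}
A trajectory $\{x_k\}_{k=0}^\infty$ is \emph{fast} if $\|x_{n_m}\|=O(t_m)$ as
$m\to\infty$.
\end{definition}

Since $a_{n_m}\leq2^{-m}t_m$, every trajectory with $\|x_k\|=O(a_k)$ is fast.
The next lemma links this property to part (iv) of Lemma \ref{th:basic}.

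\begin{lemma}[Finite length]\label{th:length}
For each of the three methods, a fast trajectory satisfies
\begin{equation}\label{eq:length}
\sum_{k=0}^\infty\big(g(x_k)+\|Ds_k\|_1\big)<\infty .
\end{equation}
Moreover, $x_0\in Y$ and $q_i(x_0)=\sum_kp_{k,i}$ for every $i$. For the random
method, these conclusions hold almost surely on the event that the trajectory
is fast.
\end{lemma}

\begin{proof}
Let $\Pi_m$ be the orthogonal projection which keeps $y$ and the first $m$
coordinates of $s$. By Lemma \ref{th:basic} (i) and by \eqref{eq:perp},
\[
d_m\|\Pi_mx\|\leq Cg(x)\quad(x\in\HH),\qquad
\|(I-\Pi_m)q\|\leq\tfrac32d_{m+1}\|q\|\quad(q\in M_i^\perp).
\]
Let $I_m:=\{k\mid n_m\leq k<n_{m+1}\}$ and let $k\in I_m$. By \eqref{eq:F1} and
the Cauchy--Schwarz inequality,
\[
\|(I-\Pi_m)(x_k-x_{n_{m+1}})\|
\leq\tfrac32d_{m+1}\sum_{j=k}^{n_{m+1}-1}\sum_i\|p_{j,i}\|
\leq\tfrac32d_{m+1}\sqrt{rn_{m+1}}\,\|x_k\|\leq\tfrac12\|x_k\| .
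\]
Thus $\|x_k\|\leq2\|\Pi_mx_k\|+2\|x_{n_{m+1}}\|$. Consequently, there is a
constant $C_0=C_0(r)$ such that
\begin{equation}\label{eq:key}
d_m\|x_k\|\leq C_0\,g(x_k)+2d_m\|x_{n_{m+1}}\|\qquad(k\in I_m).
\end{equation}

Fix $L\in\mathbb N$ and let $\Omega_L$ be the event that
$\|x_{n_m}\|\leq Lt_m$ for all $m$. For $k\in I_m$, consider the
$\FF_k$-measurable events
\[
A_k:=\{\|x_k\|\leq4Lt_{m+1}\},\qquad
A_k':=\{\|x_{n_m}\|\leq Lt_m\text{ and }d_m\|x_k\|\leq2C_0\,g(x_k)\}.
\]
By \eqref{eq:key}, $\Omega_L\subseteq A_k\cup A_k'$. By \eqref{eq:F2} and the
monotonicity of $\|x_k\|$,
\[
\EE\sum_{k\in I_m}\one_{A_k}g(x_k)^2
\leq C\,\EE\sum_{k\in I_m}\one_{A_k}\big(\|x_k\|^2-\|x_{k+1}\|^2\big)
\leq CL^2t_{m+1}^2 .
\]
The Cauchy--Schwarz inequality then gives
\[
\EE\sum_{k\in I_m}\one_{A_k}g(x_k)\leq CL\sqrt{n_{m+1}}\,t_{m+1}\leq CL2^{-m}.
\]
Inequality \eqref{eq:F2} also yields
$g(x_k)^2\leq C\|x_k\|\,\EE[\|x_k\|-\|x_{k+1}\|\mid\FF_k]$. On $A_k'$ we have
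$\|x_k\|\leq2C_0\,g(x_k)/d_m$, and so
\[
\EE\sum_{k\in I_m}\one_{A_k'}g(x_k)
\leq\frac C{d_m}\,\EE\sum_{k\in I_m}\one_{A_k'}\big(\|x_k\|-\|x_{k+1}\|\big)
\leq\frac{CLt_m}{d_m}\leq CL2^{-m}.
\]

We now estimate the $\ell^1$ norm. Split $Ds_k$ after its $m$th coordinate and
use Lemma \ref{th:basic} (i) and \eqref{eq:key}. For $k\in I_m$ this gives
\[
\|Ds_k\|_1\leq m\|Ds_k\|+2d_{m+1}\|x_k\|
\leq Cm\,g(x_k)+4d_{m+1}\|x_{n_{m+1}}\| .
\]
On $\Omega_L$, the sum of the last term over $k\in I_m$ is at most
$4Ld_{m+1}n_{m+1}t_{m+1}\leq L2^{-m}$. Altogether,
\[
\EE\Big[\one_{\Omega_L}\sum_{k\geq n_1}\big(g(x_k)+\|Ds_k\|_1\big)\Big]
\leq CL\sum_{m=1}^\infty m2^{-m}<\infty .
\]
A trajectory is fast exactly on $\bigcup_L\Omega_L$, so \eqref{eq:length}
follows.

Finally, a fast trajectory tends to zero, and each series $\sum_kp_{k,i}$
converges absolutely by \eqref{eq:length}. Hence $x_0=\sum_i\sum_kp_{k,i}$, and
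Lemma \ref{th:basic} (ii) identifies the components.
\end{proof}

The components $q_i(x)$ do not depend on the method, but each method forces
them to have a particular form.

\begin{lemma}\label{th:form}
Let $x\in\HH$.
\begin{enumerate}[(i)]
\item If $\{T_w^kx\}$ is fast, then there are $u\in\ell^2$ and $\rho\in\ell^1$
such that
\[
B_iq_i(x)=w_i(u-U_i\rho),\qquad i=1,\ldots,r.
\]
\item If $\{(P_r\cdots P_1)^kx\}$ is fast, then there are
$\rho_2,\ldots,\rho_r\in\ell^1$ such that
\[
B_iq_i(x)=(U_{i-1}-U_i)\rho_i,\qquad i=2,\ldots,r.
\]
If one of the vectors $\rho_i$ is zero, then all of them are, and
$x\in M_1^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{th:length}, $B_iq_i(x)=w_i\sum_kB_ix_k$. Take $u:=\sum_ky_k$
and $\rho:=\sum_kDs_k$. By \eqref{eq:length} and Lemma \ref{th:basic} (i),
these series converge in $\ell^2$ and in $\ell^1$, respectively.

(ii) Let $s_{k,i}$ be the first coordinate of $x_{k,i}$ and put
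$\rho_i:=\sum_kDs_{k,i-1}$. This series converges in $\ell^1$ by
\eqref{eq:sweep} and \eqref{eq:length}. For $i\geq2$ we have
$x_{k,i-1}\in M_{i-1}$, so $B_ip_{k,i}=(U_{i-1}-U_i)Ds_{k,i-1}$. Summing over
$k$ gives the formula.

For $2\leq i<r$, the vector $\rho_i-\rho_{i+1}$ is the image under $D$ of the
first coordinate of $q_i(x)$. Therefore
\[
\|\rho_i-\rho_{i+1}\|\leq\tfrac14\|q_i(x)\|\leq\tfrac14\|B_iq_i(x)\|
\leq\tfrac34\|\rho_i\| .
\]
Thus $\rho_i=0$ if and only if $\rho_{i+1}=0$. If all the $\rho_i$ vanish, then
$q_i(x)=0$ for $i\geq2$, because $B_i$ is injective on $M_i^\perp$.
\end{proof}

\begin{theorem}[Two methods from the same starting point]\label{th:pairs}
Let $r\geq3$, let $a_k>0$ satisfy $\liminf\sqrt k\,a_k=0$, and let
$M_1,\ldots,M_r$ be as in Example \ref{ex:main}. Put
$X(T):=\{x\in\HH\mid\|T^kx\|=O(a_k)\}$.
\begin{enumerate}[(i)]
\item For all $w\in\Delta$ and all $\sigma$, we have
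$X(T_w)\cap X(T_\sigma)=\{0\}$.
\item Let $w,w'\in\Delta$. If there is no $l$ for which $(w_i)_{i\neq l}$ and
$(w_i')_{i\neq l}$ are proportional, then $X(T_w)\cap X(T_{w'})=\{0\}$.
\item If the order $(\tau(1),\ldots,\tau(r))$ is not a rotation of
$(\sigma(1),\ldots,\sigma(r))$, then
$X(T_\sigma)\cap X(T_\tau)=M_{\sigma(1)}^\perp\cap M_{\tau(1)}^\perp$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part, let $x$ belong to the intersection. Then both trajectories are
fast and Lemma \ref{th:form} applies to them.

(i) We may assume that $\sigma$ is the identity. Comparing the two formulas for
$i=2$ and $i=3$, we get
\[
u-U_2\rho=(U_1-U_2)\rho_2/w_2,\qquad u-U_3\rho=(U_2-U_3)\rho_3/w_3 .
\]
Eliminating $u$ gives
\[
(U_3-U_2)\rho-(U_1-U_2)\rho_2/w_2+(U_2-U_3)\rho_3/w_3=0 .
\]
Lemma \ref{th:basic} (iv) applies to this relation, and the coefficient of
$U_1$ shows that $\rho_2=0$. Then $\rho_3=0$ by Lemma \ref{th:form} (ii), and
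hence $u=U_2\rho=U_3\rho$. By Lemma \ref{th:basic} (iv) again, $\rho=0$, and so
$u=0$. Thus every $q_i(x)$ vanishes and $x=0$.

(ii) Let $(u,\rho)$ and $(u',\rho')$ correspond to $w$ and $w'$, and put
$\lambda_i:=w_i'/w_i$. Then
\begin{equation}\label{eq:two}
u-\lambda_iu'=U_i(\rho-\lambda_i\rho'),\qquad i=1,\ldots,r.
\end{equation}
Fix $l$. By assumption, the numbers $\lambda_i$, $i\neq l$, are not all equal.
Hence there are real numbers $\gamma_1,\ldots,\gamma_r$ with $\gamma_l=1$ and
$\sum_i\gamma_i=\sum_i\gamma_i\lambda_i=0$. By \eqref{eq:two}, the vectors
$\gamma_i(\rho-\lambda_i\rho')$ satisfy the hypotheses of Lemma \ref{th:basic}
(iv). Thus $\rho=\lambda_l\rho'$. This holds for every $l$, so $\rho=\rho'=0$.
Now \eqref{eq:two} gives $u=\lambda_iu'$ for every $i$, so $u=0$. As before,
$x=0$.

(iii) Let $\pi_\sigma(l)$ denote the cyclic predecessor of $l$ in the order
$\sigma$. The permutations $\pi_\sigma$ and $\pi_\tau$ are distinct $r$-cycles.
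Hence $\pi_\sigma^{-1}\pi_\tau$ is a nontrivial even permutation, and so it
moves at least three indices. Choose $l\notin\{\sigma(1),\tau(1)\}$ with
$\pi_\sigma(l)\neq\pi_\tau(l)$. Lemma \ref{th:form} (ii), applied to the two
orders, provides $\rho,\rho'\in\ell^1$ with
\[
(U_{\pi_\sigma(l)}-U_l)\rho=B_lq_l(x)=(U_{\pi_\tau(l)}-U_l)\rho'.
\]
By Lemma \ref{th:basic} (iv), $\rho=\rho'=0$. The last assertion of Lemma
\ref{th:form} now shows that $x\in M_{\sigma(1)}^\perp\cap M_{\tau(1)}^\perp$.
Conversely, such an $x$ is annihilated by both $T_\sigma$ and $T_\tau$.
\end{proof}

\begin{remark}[The exceptions]
The hypotheses in (ii) and (iii) cannot be dropped. Take $a_k=1/(k+1)$. If
$w_i'=\lambda w_i$ for all $i\neq l$, then $(I-T_{w'})z=\lambda(I-T_w)z$ for
$z\in M_l$. For $z\neq0$ this vector is nonzero, and it has error $O(1/k)$ for
both methods by the spectral theorem. If $\sigma=(1,\ldots,r)$ and
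$\tau=(2,\ldots,r,1)$, then $T_\sigma^kP_1=T_\sigma^k$ for $k\geq1$ and
$T_\tau^kP_1=P_1T_\sigma^k$. Thus $X(T_\sigma)\cap X(T_\tau)$ contains
$P_1(X(T_\sigma))$, which is dense in $M_1$ by Theorem \ref{th:super}.
\end{remark}

We turn to the random method. We will show that all of its fast trajectories
from a given point lead to the same value of a certain martingale limit. The
following lemma shows that this limit has no atoms.

\begin{lemma}[No atoms]\label{th:atoms}
Let $w\in\Delta$ and $i_0\in\{1,\ldots,r\}$, and start the random method at a
nonzero point $x_0\in M_{i_0}\cap Y$. Put
\[
\xi_k:=\one_{\{i_k=1\}}\Big(\frac{\one_{\{i_{k+1}=2\}}}{w_2}
-\frac{\one_{\{i_{k+1}=3\}}}{w_3}\Big),\qquad Z:=\sum_{k=0}^\infty\xi_ks_k .
\]
Then the series converges almost surely in $\ell^2$, and $\PP(Z=v)=0$ for every
$v\in\ell^2$.
\end{lemma}

\begin{proof}
We have $\EE[\xi_k\mid\FF_k]=0$ and
$\EE[\xi_k^2\mid\FF_k]=(w_2^{-1}+w_3^{-1})\one_{\{i_k=1\}}$. By Lemma
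\ref{th:upper}, the partial sums form a martingale which is bounded in $L^2$.
Thus the series converges almost surely and in $L^2$, and $\EE Z=0$. Since
$x_k\in M_{i_k}$ for all $k\geq0$, Lemma \ref{th:basic} (iii) gives
\[
\EE\|Z\|^2\geq\sum_{k\geq1}\EE\big[\one_{\{i_k=1\}}\|s_k\|^2\big]
\geq\frac{w_1}4\sum_{k\geq1}\EE\|P_1x_{k-1}\|^2\geq\frac{w_1}{16}S(x_0).
\]

By Burkholder's inequality \cite{Burk}, the limit of an $L^2$-bounded Hilbert
space valued martingale with differences $f_k$ has fourth moment at most an
absolute constant times $\EE(\sum_k\|f_k\|^2)^2$. We also have
\begin{equation}\label{eq:second}
\EE\Lambda^2\leq C\,S(x_0)^2,
\end{equation}
as we prove in the Appendix. Therefore $\EE\|Z\|^4\leq C\,S(x_0)^2$.

It follows that, for every $v\in\ell^2$,
\[
\EE\|Z-v\|^2\geq c\big(S(x_0)+\|v\|^2\big),\qquad
\EE\|Z-v\|^4\leq C\big(S(x_0)+\|v\|^2\big)^2 .
\]
Since $S(x_0)>0$, the Cauchy--Schwarz inequality yields
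\begin{equation}\label{eq:PZ}
\PP(Z\neq v)\geq\frac{(\EE\|Z-v\|^2)^2}{\EE\|Z-v\|^4}\geq c_0>0,
\end{equation}
where $c_0$ does not depend on $x_0$, $i_0$ or $v$.

For each $n$, the point $x_n$ lies in $M_{i_n}\cap Y$, and it is nonzero by
Lemma \ref{th:basic} (iii). The sum $\sum_{k<n}\xi_ks_k$ is $\FF_n$-measurable.
Given $\FF_n$, the rest of the series is distributed as $Z$ for the initial
data $(x_n,i_n)$. Hence \eqref{eq:PZ} gives $\PP(Z=v\mid\FF_n)\leq1-c_0$ for
all $n$. By L\'evy's zero--one law, these conditional probabilities converge
almost surely to $\one_{\{Z=v\}}$. Thus $\PP(Z=v)=0$.
\end{proof}

\begin{theorem}[Lower bound for random projections]\label{th:random}
Let $r\geq3$, let $a_k>0$ satisfy $\liminf\sqrt k\,a_k=0$, and let
$M_1,\ldots,M_r$ be as in Example \ref{ex:main}. For every $w\in\Delta$ and
every $x\in\HH$, the random method almost surely satisfies
\[
x_1=0\qquad\text{or}\qquad\limsup_{k\to\infty}\frac{\|x_k\|}{a_k}=\infty .
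\]
Moreover, $\limsup_k\EE\|x_k\|/a_k=\infty$ for every $x\neq0$.
\end{theorem}

\begin{proof}
We first consider a nonzero starting point $x_0\in M_{i_0}$, and we claim that
its trajectory is fast with probability zero. Suppose not. Let $\Omega$ be the
event that the trajectory is fast and the conclusions of Lemma \ref{th:length}
hold. Then $\PP(\Omega)>0$ and, in particular, $x_0\in Y$.

On $\Omega$, for $j\neq l$, define
\[
\rho_{jl}:=\sum_{k\geq0}\one_{\{i_k=j,\ i_{k+1}=l\}}Ds_k\in\ell^1 .
\]
If $i_k=j$, then $B_lx_k=(U_j-U_l)Ds_k$. Hence, by Lemma \ref{th:length},
\begin{equation}\label{eq:flux}
B_lq_l(x_0)=\sum_{j\neq l}(U_j-U_l)\rho_{jl},\qquad l=1,\ldots,r.
\end{equation}
The left-hand side is not random. Subtract the equalities \eqref{eq:flux}
corresponding to two outcomes in $\Omega$ and apply Lemma \ref{th:basic} (iv).
We find that each $\rho_{jl}$ is constant on $\Omega$.

On the other hand, the random vector $Z$ of Lemma \ref{th:atoms} satisfies
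\[
DZ=\frac{\rho_{12}}{w_2}-\frac{\rho_{13}}{w_3}
\]
almost surely on $\Omega$. Since $D$ is injective, $Z$ is almost surely
constant on $\Omega$. This contradicts Lemma \ref{th:atoms} and proves the
claim.

Now let $x\in\HH$ be arbitrary. Since $\|x_k\|$ is nonincreasing, a fast
trajectory remains fast when its first term is deleted. Conditioning on $i_1$
and applying the claim to $x_1\in M_{i_1}$, we see that, almost surely, either
$x_1=0$ or the trajectory is not fast. This proves the first assertion.

Finally, suppose that $\EE\|x_k\|=O(a_k)$. Then
$\EE\sum_m\|x_{n_m}\|/t_m<\infty$, so the trajectory is almost surely fast.
Hence $P_ix=0$ for every $i$. By Lemma \ref{th:basic} (ii),
$M_1^\perp\cap M_2^\perp=\{0\}$, and so $x=0$.
\end{proof}

\begin{corollary}[The optimal rate on a dense set]\label{th:optimal}
Fix $r\geq3$, $w\in\Delta$, a permutation $\sigma$ and positive numbers $a_k$.
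Each of the following statements is equivalent to $\liminf\sqrt k\,a_k>0$.
\begin{enumerate}[(i)]
\item For any $r$ closed linear subspaces of a real Hilbert space, there is a
dense set of starting points from which the random method has error $O(a_k)$
almost surely.
\item Statement (i) holds with ``almost surely'' replaced by ``with positive
probability''.
\item For any $r$ closed linear subspaces of a real Hilbert space, there is a
dense set of starting points $x$ for which both $\|T_w^kx-P_Mx\|$ and
$\|T_\sigma^kx-P_Mx\|$ are $O(a_k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\liminf\sqrt k\,a_k>0$, then all three statements hold with the dense set
$M+Y$, by Lemma \ref{th:upper} and Theorem \ref{th:half}. Otherwise, consider
Example \ref{ex:main}. By Theorem \ref{th:random}, the starting points allowed
in (i) or (ii) lie in $\bigcup_iM_i^\perp$. This is a finite union of proper
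closed subspaces, so it is not dense. By Theorem \ref{th:pairs} (i), the only
starting point allowed in (iii) is zero.
\end{proof}

\begin{remark}[The mean and the trajectories]
By the spectral theorem, $T_w^kx$ converges linearly for all $x$ in a dense
subspace. Take $a_k=1/(\sqrt{k+2}\,\log(k+2))$ in Example \ref{ex:main}. From
every point of that subspace the mean of the random method converges linearly.
Nevertheless, almost every trajectory with $x_1\neq0$ satisfies
$\limsup k^{\alpha}\|x_k\|=\infty$ for all $\alpha>1/2$.

The alternative $x_1=0$ is unavoidable, since it occurs with positive
probability whenever $x\in M_i^\perp$ for some $i$. Note also that the null set
in Theorem \ref{th:random} may depend on $x$. We make no claim about starting
points which are chosen with knowledge of the whole sequence $i_1,i_2,\ldots$.
\end{remark}

\section*{Appendix}

Here we prove \eqref{eq:second}. The argument applies to any closed linear
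subspaces $M_1,\ldots,M_r$ and any $x_0\in Y$.

\begin{proof}
Consider the martingale
\[
W_n:=\EE[\Lambda\mid\FF_n]=\sum_{k<n}\|x_k\|^2+S(x_n).
\]
Each $W_n$ takes finitely many values, $W_0=S(x_0)$, and $W_n\to\Lambda$ almost
surely. Moreover,
\[
W_{k+1}-W_k=S(x_{k+1})-\EE[S(x_{k+1})\mid\FF_k].
\]
Since $S(x_k)$ is $\FF_k$-measurable, it follows that
\[
\EE(W_{k+1}-W_k)^2\leq\EE\big(S(x_{k+1})-S(x_k)\big)^2 .
\]

Put $\delta_k:=\|x_k-x_{k+1}\|$. The vector $x_k-x_{k+1}$ belongs to
$M_{i_{k+1}}^\perp$, so Lemma \ref{th:upper} gives
$|\sqrt{S(x_k)}-\sqrt{S(x_{k+1})}|\leq C\delta_k$. Hence
\[
\big(S(x_{k+1})-S(x_k)\big)^2\leq C\delta_k^2\big(S(x_{k+1})+\delta_k^2\big).
\]
Now $\delta_k$ is $\FF_{k+1}$-measurable,
$S(x_{k+1})\leq\EE[\Lambda\mid\FF_{k+1}]$ and $\delta_k^2\leq\Lambda$.
Therefore $\EE(W_{k+1}-W_k)^2\leq C\,\EE[\delta_k^2\Lambda]$.

Along every trajectory we have $\sum_k\delta_k^2\leq\|x_0\|^2\leq S(x_0)$. By
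the orthogonality of martingale differences,
\[
\EE W_n^2\leq S(x_0)^2+C\,\EE\Big[\Lambda\sum_k\delta_k^2\Big]\leq C\,S(x_0)^2 .
\]
Fatou's lemma now yields \eqref{eq:second}.
\end{proof}

\end{document}
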